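# Minimax density estimation in the presence of dependence, at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asin and Johannes bound the risk of a series density estimator for weakly dependent data with square integrable bivariate densities. Beyond an unspecified sample size their bound is free of the mixing coefficients. We determine, up to constants and at every sample size, the minimax risk over trigonometric ellipsoids, given any non-increasing bound on the pairwise $\beta$-mixing coefficients and an $L^u$ bound, $u\ge2$, on the bivariate densities. For the usual $\beta$-mixing coefficients, under a polynomial decay condition on the weights of the ellipsoid, we do the same for the expected $L^2$ error, and for the mean integrated squared error when the mixing bound has a regular tail. For dependence of range $T\le n$, Sobolev smoothness $p>1/2$ and a fixed $L^2$ bound, the minimax mean integrated squared error is of order
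$$n^{-2p/(2p+1)}+(T/n)^{4p/(4p+1)}.$$
Every estimator therefore needs a sample size of order $T^{4p+2}$ to reach the risk for independent data. If $T=n^t$ with $1/(4p+2)<t<1$, the data-driven estimator of Asin and Johannes loses a power of $n$, whereas a simple aggregate attains the minimax rate without knowing $p$ or $T$.

## 1 Introduction

We consider the estimation, in $L^2[0,1]$, of the marginal density $f$ of a strictly stationary process from observations $X_1,\dots,X_n$. Viennet (1997) showed that summable $\beta$-mixing coefficients preserve the rate for independent data, with the sum of the coefficients as a factor in the variance. Asin and Johannes (2016) remove this factor when the densities of the pairs $(X_0,X_k)$ are bounded in $L^2$. Their Proposition 4.5 gives a risk bound free of the mixing coefficients, and their Theorem 4.8 gives an adaptive estimator whose penalty is free of them. Both results hold for $n$ beyond a threshold $n_o$ that depends on the mixing coefficients. This leaves open how large $n_o$ has to be, and what accuracy is possible before it is reached.

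We answer both questions for ellipsoids in the trigonometric basis. Our main results are lower bounds that hold for every $n$, with constants that do not depend on the mixing bound or on the bound for the bivariate densities. If only the pairwise mixing coefficients are restricted, the variance bound in Lemma 4.4 of Asin and Johannes gives the exact order of the minimax risk, whether or not the coefficients are summable. If the usual $\beta$-mixing coefficients are restricted, and the weights of the ellipsoid satisfy a decay condition, the same bound with an explicit truncation of the sum over lags gives the minimax expected $L^2$ error.

For dependence of range $T$, the cost turns out to be the additive term $(T/n)^{4p/(4p+1)}$. This exponent is familiar from non-parametric testing (Ingster and Suslina, 2003), and here it governs an estimation problem. We also show that summability of the mixing coefficients can be relaxed to $\sup_K\sum_{K\le k\le K^2}\beta_k<\infty$ on Sobolev ellipsoids, and no further.

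Adaptive upper bounds under $\beta$-mixing were obtained by Tribouley and Viennet (1998), Comte and Merlevède (2002) and Lerasle (2009, 2011), among others. The device of bounding short lags through the bivariate densities and long lags through mixing is classical; see Bosq (1998). Johannes and Subba Rao (2007) derive pointwise upper bounds under pairwise mixing and $L^u$ bounds, and Dedecker and Merlevède (2017) give upper bounds for non-summable coefficients. The benchmark in this literature is the rate for independent data. We know of no earlier lower bound that matches the joint effect of the two dependence conditions. In regression, Nagaraj et al. (2020) show that Markov data can cost a full factor of the mixing time, and Ziemann et al. (2024) give sufficient sample sizes beyond which the mixing time leaves the leading term. For bounded bivariate densities our rate resembles the one found by Cai and Yuan (2011) for functional data.

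Section 2 introduces the model and states the construction behind the minimax lower bounds. Section 3 treats the pairwise coefficients. Section 4 treats the usual coefficients and data-driven estimation. Proofs are given in the Appendix.

## 2 Model assumptions and notations

### 2.1 Assumptions and notations

We write $\|\cdot\|_v$ for the $L^v$ norm on $[0,1]$ or $[0,1]^2$, $\|\cdot\|$ for $\|\cdot\|_2$, and $|\cdot|_v$ for the $\ell^v$ norm of a vector. For $l\ge1$ let $\phi_{2l-1}(x)=\sqrt2\cos(2\pi lx)$ and $\phi_{2l}(x)=\sqrt2\sin(2\pi lx)$. Let $\mathbb D_m$ be the span of $\phi_1,\dots,\phi_m$, and set $[f]_j=\langle f,\phi_j\rangle$.

Throughout, $r>0$ and $(a_j)_{j\ge1}$ is a positive non-increasing sequence with $a_1=1$. The class of densities is
$$\mathcal F=\Big\{f\in L^2[0,1]:\ f\ge0,\ \int f=1,\ \sum_{j\ge1}[f]_j^2/a_j\le r^2\Big\}.$$
We fix $u\in[2,\infty]$. The following assumption is used only in Section 4.

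**(A)** There is $A\ge1$ such that $a_m\le A\,m^{4/u-3}$ for all $m\ge1$.

For $u=2$ it follows from $\sum_ja_j<\infty$, and hence from assumption (A2) of Asin and Johannes.

### 2.2 Observations

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary with marginal density $f$, and suppose that $(X_0,X_k)$ has a density $f_{X_0,X_k}$ for each $k\ge1$. Set $F_k=f_{X_0,X_k}-f\otimes f$. The pairwise mixing coefficient is $\beta(X_0,X_k)=\|F_k\|_1/2$. The usual coefficient $\beta_k\ge\beta(X_0,X_k)$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws.

An *envelope* is a non-increasing sequence $(b_k)_{k\ge0}$ in $[0,1]$ with $b_0=1$. Given an envelope and $\gamma\in[1,\infty]$, we consider two classes of processes:
$$\mathcal P_{\rm pair}=\{f\in\mathcal F,\ \ \|F_k\|_u\le\gamma\ \text{ and }\ \beta(X_0,X_k)\le b_k\ \text{ for all }k\ge1\},$$
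$$\mathcal P_{\rm mix}=\{f\in\mathcal F,\ \ \|F_k\|_u\le\gamma\ \text{ and }\ \beta_k\le b_k\ \text{ for all }k\ge1\}\subset\mathcal P_{\rm pair}.$$
The case $u=2$, $\gamma<\infty$ is condition (D1) of Asin and Johannes. The value $\gamma=\infty$ removes the bound on $\|F_k\|_u$. The accuracy of an estimator $\tilde f$ is measured by
$$\mathcal R_2[\tilde f\,|\,\mathcal P]=\sup_{\mathcal P}\mathbb E\|\tilde f-f\|^2\qquad\text{or}\qquad\mathcal R_1[\tilde f\,|\,\mathcal P]=\sup_{\mathcal P}\big(\mathbb E\|\tilde f-f\|\big)^2.$$
Clearly $\mathcal R_1\le\mathcal R_2$. We write $\mathcal R_1^*[\mathcal P]$ and $\mathcal R_2^*[\mathcal P]$ for the infima over all estimators based on $X_1,\dots,X_n$.

### 2.3 Methodology and background

The series estimator is $\hat f_m=1+\sum_{j\le m}\big(n^{-1}\sum_{i\le n}\phi_j(X_i)\big)\phi_j$. For $q\in\{1,\dots,n\}\cup\{\infty\}$ let
$$V_q(m)=\frac1n\Big\{m+\sum_{1\le k<q}\min\big(m\,b_k,\ \gamma\,m^{1/u}\big)\Big\}.$$
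For $q\le n$, the function $V_q$ is increasing, $V_q(m)/m$ is non-increasing, and $V_q(1)\le1$. We may therefore define
$$m_q=\max\{m:\ V_q(m)\le a_m\}\le n,\qquad\rho_q=V_q(m_q)\le1.$$
Since $V_q(m_q+1)\le2\rho_q$, we obtain, by treating $m\le m_q$ and $m>m_q$ separately,
$$a_{m_q+1}\le2\rho_q,\qquad\tfrac12\min\{a_m,V_q(m)\}\le\rho_q\le\max\{a_m,V_q(m)\}\quad\text{for all }m\ge1.\tag{2.1}$$
Finally, let $\bar\rho=1\wedge\min_m\max\{a_m,V_\infty(m)\}$. By (2.1), $\rho_n\le\bar\rho$.

**Illustration 1.** We use the following weights, both of which satisfy (A):

- **(p)** $a_j=j^{-2p}$ with $p\ge3/2-2/u$;
- **(e)** $a_j=\exp(1-j^{2p})$ with $p>0$.

For an integer $1\le T\le n$ we use the following envelopes:

- **(F)** $b_k=\mathbb 1\{k<T\}$, which we call dependence of range $T$;
- **(P)** $b_k=\min\{1,(T/k)^s\}$ with $s>1$;
- **(G)** $b_k=e^{-k/T}$.

Let $\gamma<\infty$ and $\nu=1-(1-1/u)(1-1/s)$, where $s=\infty$ in case (F). Comparing the series with an integral gives $V_\infty(m)\asymp(m+Tm^\nu)/n$ in cases (F) and (P). Hence
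$$\text{(p):}\quad\bar\rho\asymp n^{-\frac{2p}{2p+1}}+\Big(\frac Tn\Big)^{\frac{2p}{2p+\nu}},\qquad\qquad\text{(e):}\quad\bar\rho\asymp\frac{(\log2n)^{\frac1{2p}}}n+\frac Tn\Big(\log\frac{2n}T\Big)^{\frac\nu{2p}}.$$
In case (G), $V_\infty(m)\asymp(m+Tm^{1/u}\log2m)/n$, and the second term for (p) becomes $(Tn^{-1}\log(2n/T))^{2p/(2p+1/u)}$. The constants in $\asymp$ depend on neither $n$ nor $T$.

The lower bounds rest on one construction. Observations are grouped into random clusters, and the members of a cluster are drawn near a common point of $[0,1]$. Long sojourns are a standard way to show that a mixing condition is sharp (Doukhan, Massart and Rio, 1994), and the reduction to a hypercube is due to Assouad (1983). To make the contributions of all lags add up, we thin out the long clusters and perturb the frequency of each cluster in proportion to its expected size.

Let $M\ge1$ be an integer and $L=2M$. An *array* is a non-zero family $(w_{c,k})$, $1\le c\le M$, $k\ge0$, of non-negative numbers that is non-increasing in $k$ and vanishes for $k\ge n$. Set
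$$w_k=(w_{c,k})_{c\le M},\qquad W_c=\sum_{k\ge0}w_{c,k},\qquad\delta_c=(W_c/n)^{1/2},\qquad D=L\sum_{c\le M}\delta_c^2.$$
Given $\alpha\in(0,1]$, we consider two conditions.

**(C1)** $\alpha(w_{c,0}+\delta_c)\le1/L$ for all $c$.

**(C2)** $n\,w_{c,k}\ge k+1$ whenever $w_{c,k}>0$.

**Proposition 2.1.** *Under (C1) there are strictly stationary processes $P_\theta$, $\theta\in\{-1,1\}^M$, with marginal densities $f_\theta$, that have the following properties.*

*(i) $f_\theta-1\in\mathbb D_{2(L-1)}$, and $f_\theta-1\in\mathbb D_1$ if $L=2$. Moreover $\|f_\theta-1\|^2\le\alpha^2D$.*

*(ii) $\|F_k\|_v\le96\,\alpha L^{2-2/v}|w_k|_v$ for all $k\ge1$ and $v\in[1,\infty]$.*

*(iii) If (C2) holds as well, then $\beta_k\le2\alpha|w_k|_1$ for all $k\ge1$.*

*(iv) Every estimator satisfies $\max_\theta\mathbb E_\theta\|\tilde f-f_\theta\|\ge\alpha\sqrt D/64$.*

## 3 Pairwise mixing observations

For $u=2$ the next statement is, up to the constant, Lemma 4.4 of Asin and Johannes with the best choice of their parameter $K$.

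**Proposition 3.1 (Upper bound).** *For every process in $\mathcal P_{\rm pair}$, every $m\ge1$ and every $q\le n$,*
$$\sum_{j=1}^m\operatorname{Var}\Big(\sum_{i=1}^q\phi_j(X_i)\Big)\le16\,q\,n\,V_q(m).\tag{3.1}$$
*Consequently $\mathcal R_2[\hat f_{m_n}\,|\,\mathcal P_{\rm pair}]\le(16+2r^2)\rho_n$.*

**Theorem 3.2 (Lower bound).** *There is a numerical constant $C$ such that, for all $n\ge1$, all weights, all envelopes, all $u\in[2,\infty]$ and all $\gamma\in[1,\infty]$,*
$$\mathcal R_1^*[\mathcal P_{\rm pair}]\ge C^{-1}\min(1,r^2)\,\rho_n.$$

Thus $\rho_n$ is the order of both minimax risks over $\mathcal P_{\rm pair}$. Under these conditions no estimator, linear or not, improves on $\hat f_{m_n}$ by more than a factor depending on $r$.

## 4 Absolutely regular observations

### 4.1 Minimax risk

A bound on $\beta_k$ restricts the dependence between whole blocks of observations. As a result, only the lags below
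$$N=\max\{q\in\{1,\dots,n\}:\ n\,b_{q-1}\ge q\}$$
affect the order of the expected error.

**Proposition 4.1 (Upper bound).** *Under (A) there is a constant $C$, depending only on $r$ and $A$, such that $\mathcal R_1[\hat f_{m_N}\,|\,\mathcal P_{\rm mix}]\le C\rho_N$.*

**Theorem 4.2 (Lower bound).** *Under (A) there is a constant $C$, depending only on $r$ and $A$, such that for all $n\ge1$, all envelopes and all $\gamma\in[1,\infty]$,*
$$\mathcal R_1^*[\mathcal P_{\rm mix}]\ge C^{-1}\rho_N.$$

The truncation at $N$ is immaterial when the envelope has a regular tail in the following sense.

**(B)** There is $B\ge1$ such that $\sum_{k\ge K}b_k\le BKb_K$ whenever $b_K\le1/2$.

The envelopes (F), (P) and (G) satisfy (B) with a constant that does not depend on $T$.

**Corollary 4.3.** *Under (A) and (B), both minimax risks over both classes are of order $\bar\rho$, with constants depending only on $r$, $A$ and $B$.*

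The rates in Illustration 1 are therefore minimax, uniformly in $1\le T\le n$. For the weights (p) and dependence of range $T$ they read as follows.

| Bound on $F_k$ | Order of $\mathcal R_2^*[\mathcal P_{\rm mix}]$ | Same order as for independent data iff |
|---|---|---|
| none ($p\ge1/2$) | $(T/n)^{2p/(2p+1)}$ | $T\lesssim1$ |
| in $L^2$ ($p\ge1/2$) | $n^{-2p/(2p+1)}+(T/n)^{4p/(4p+1)}$ | $n\gtrsim T^{4p+2}$ |
| in $L^\infty$ ($p\ge3/2$) | $n^{-2p/(2p+1)}+T/n$ | $n\gtrsim T^{2p+1}$ |

The middle row is the setting of Asin and Johannes. A bound of the form given in their Proposition 4.5, uniform over the class and with a constant free of $T$, requires $n_o\gtrsim T^{4p+2}$ whatever the estimator, and this order suffices. For the envelope (P) the threshold is $T^{(4p+2)s/(s-1)}$. For the weights (e) and range $T$ it is given by $\log n_o\asymp T^{4p}$.

For a fixed envelope, the theorems show how far the summability assumption can be relaxed.

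**Corollary 4.4.** *Fix the weights (p), an envelope and $\gamma<\infty$, and let $\mathcal P$ be $\mathcal P_{\rm pair}$ or $\mathcal P_{\rm mix}$. Then $\mathcal R_2^*[\mathcal P]=O(n^{-2p/(2p+1)})$ if and only if*
$$\sup_{K\ge1}\sum_{k=K}^{K^2}b_k<\infty.$$

For example, the non-summable decay $1/(k\log k)$ is admissible, while $(\log\log k)/(k\log k)$ is not.

**Remark 2.** Let $u=2$ and $\gamma<\infty$. Two limits on the scope of the lower bounds should be noted.

First, they do not extend to every bounded orthonormal system. For the Rademacher functions, $\|\sum_{j\le m}\phi_j\otimes\phi_j\|_4\le(3m^2)^{1/4}$, while $\|F_k\|_{4/3}\le(2b_k\gamma)^{1/2}$. Under (P) with $s>2$, Hölder's inequality then bounds the variance by $O((m+T\sqrt m)/n)$, although $\nu>1/2$.

Second, they do not extend to the subclass of Markov chains with $f\ge1/2$. For such a chain and $k\ge2$ we have $F_k(x,z)=\int F_1(x,y)F_{k-1}(y,z)f(y)^{-1}dy$. The Cauchy–Schwarz and Bessel inequalities then give $|\sum_{j\le m}\operatorname{Cov}(\phi_j(X_0),\phi_j(X_k))|\le2\gamma^2$, without the factor $\sqrt m$.

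### 4.2 Fully data-driven estimation

In this subsection $u=2$ and $\gamma<\infty$. For a fixed constant $K\ge1$ let $\operatorname{pen}_m=Km/n$. Asin and Johannes select the smallest minimiser $\tilde m\in\{1,\dots,n\}$ of
$$\max_{m\le k\le n}\big\{\|\hat f_m-\hat f_k\|^2-\operatorname{pen}_k\big\}+\operatorname{pen}_m.\tag{4.1}$$

**Proposition 4.5 (Lower bound for the selection rule).** *Consider the envelope (F) with $288K\le T\le n$. There is a process in $\mathcal P_{\rm mix}$ with $f=1$ such that*
$$\mathbb E\|\hat f_{\tilde m}-f\|^2\ge C^{-1}\min\{T^2/n,\ T/\sqrt n\},$$
*where $C$ depends only on $K$.*

For the weights (p) and $T\asymp n^t$, the rule thus misses the minimax rate by a power of $n$ as soon as $t>1/(4p+2)$. For $t\ge1/2$ its maximal risk does not tend to zero.

This loss can be avoided by linear aggregation (see Rigollet and Tsybakov, 2007). Let $n\ge3$ and $n_1=\lfloor n/3\rfloor$. Let $\hat f'_m$ and $\hat f''_m$ be the series estimators computed from the first $n_1$ and the last $n_1$ observations. Let $\Pi$ be the orthogonal projection onto the span of $\hat f'_{2^j}-1$, $0\le j\le\lceil\log_2n\rceil$, and set
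$$\check f=1+\Pi\hat f''_{2n}.$$

**Theorem 4.6.** *Suppose that $\sum_ja_j<\infty$ and that $b_k\le e^{1-k/T}$ for some $T\ge1$ and all $k$. There is a constant $C$, depending only on $r$, $\gamma$ and $\sum_ja_j$, such that for all $n\ge3$,*
$$\mathcal R_2[\check f\,|\,\mathcal P_{\rm mix}]\le C\big\{\rho_n+T(\log n)^{3/2}/n+n\,e^{-n/(3T)}\big\}.$$
*In particular, for the weights (p) with $p>1/2$, the envelope (F) or (G), and $T\le n^{1-\eta}$ with $\eta>0$, the risk of $\check f$ is at most $C(p,r,\gamma,\eta)\,\mathcal R_2^*[\mathcal P_{\rm mix}]$.*

The estimator $\check f$ uses none of $p$, $r$, $\gamma$ and $T$. In the stated range it is therefore adaptive on both sides of the threshold.

**Conclusions and perspectives.** For trigonometric ellipsoids, the covariance bound of Asin and Johannes describes the difficulty of the estimation problem itself, and their threshold $n_o$ is unavoidable. Their selection rule can be improved below that threshold. We have not treated regression, nor determined $\mathcal R_2^*[\mathcal P_{\rm mix}]$ for every envelope that violates (B).

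## A Appendix: Proofs of Section 2

For $L\ge2$ let $G_L(x)=\sum_{|l|<L}(1-|l|/L)e^{2\pi\mathrm ilx}$ be the Fejér kernel. It is a probability density bounded by $L$. Its translates $g_z=G_L(\cdot-z/L)$, $z=1,\dots,L$, satisfy
$$\sum_zg_z=L,\qquad\frac L2|t|_2^2\le\Big\|\sum_zt_zg_z\Big\|^2\le L|t|_2^2\quad\text{for }t\in\mathbb R^L.\tag{A.1}$$
Indeed, the $l$-th Fourier coefficient of $\sum_zt_zg_z$ is $(1-|l|/L)_+\hat t(l)$, where $\hat t(l)=\sum_zt_ze^{-2\pi\mathrm ilz/L}$. Taking $t_z=1$ gives the identity. The function $\hat t$ is $L$-periodic, so the squared norm equals $\sum_{l=0}^{L-1}\{(1-l/L)^2+(l/L)^2\}|\hat t(l)|^2$. The inequalities follow from $\sum_{l=0}^{L-1}|\hat t(l)|^2=L|t|_2^2$.

We also use a consequence of Jensen's inequality. If non-negative functions $\psi_z$ satisfy $\int\psi_z\le C_1$ and $\sum_z\psi_z\le C_2$, and if $\mu_z\ge0$, then
$$\Big\|\sum_z\mu_z\psi_z\Big\|_v\le C_1^{1/v}C_2^{1-1/v}|\mu|_v,\qquad1\le v\le\infty.\tag{A.2}$$

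**Proof of Proposition 2.1.** Index the $L$ functions $g_z$ by *labels* $z=(c,\sigma)$ with $c\le M$ and $\sigma=\pm1$. Rows with $W_c=0$ carry no clusters. For every other row and $1\le\ell\le n$, set
$$Q_c=n\delta_c,\qquad\pi_{c,\ell}=\min(1,Q_c/\ell),\qquad s_{c,\ell}=\ell\,\pi_{c,\ell}\le Q_c,\qquad\lambda_{c,\ell}=\alpha\,\frac{w_{c,\ell-1}-w_{c,\ell}}{\ell\,\pi_{c,\ell}^2}.$$
We have $\sum_\ell\ell(w_{c,\ell-1}-w_{c,\ell})=W_c$, $W_c/Q_c=\delta_c$ and $1/\pi_{c,\ell}\le1+\ell/Q_c$. Together with (C1) this yields
$$\sum_\ell\lambda_{c,\ell}s_{c,\ell}^2=\alpha W_c,\qquad\varepsilon_c:=\sum_\ell\lambda_{c,\ell}s_{c,\ell}\le\alpha(w_{c,0}+\delta_c)\le1/L.\tag{A.3}$$
Let $\varepsilon=\sum_c\varepsilon_c\in(0,1/2]$ and $\zeta=(1-e^{-\varepsilon})/\varepsilon\in[3/4,1]$. Define
$$h=e^\varepsilon\Big\{1-\frac\zeta2\sum_c\varepsilon_c\,(g_{c,+}+g_{c,-})\Big\}.$$
By (A.1) and (A.3), $h$ is a probability density bounded by $2$. It does not depend on $\theta$.

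*The processes.* Independently for each $t\in\mathbb Z$, each $\ell\le n$ and each label $(c,\sigma)$, create a Poisson number of clusters with mean
$$\frac{\lambda_{c,\ell}}2\Big(1+\sigma\theta_c\frac{s_{c,\ell}}{4Q_c}\Big).$$
Each of these clusters carries the label $(c,\sigma)$. It contains each point of its *window* $\{t,\dots,t+\ell-1\}$ independently with probability $\pi_{c,\ell}$.

Let $p_i$ be the average of the densities $g_z$ over the clusters that contain $i$, and let $p_i=h$ if there is none. Define $X_i$ as the quantile of $p_i$ at level $\xi_i$, where the $\xi_i$ are iid uniform and independent of the clusters. The construction is shift invariant, so $(X_i)$ is strictly stationary.

*Proof of (i).* By (A.3), the number of clusters with label $z=(c,\sigma)$ that contain a given $i$ is Poisson with mean
$$\varepsilon_z=\varepsilon_c/2+\sigma\theta_c\alpha\delta_c/8\le\varepsilon_c\le1/L.$$
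These means add up to $\varepsilon$ for every $\theta$. Given the total number of clusters containing $i$, their labels are iid with probabilities $\varepsilon_z/\varepsilon$. Hence
$$f_\theta=e^{-\varepsilon}h+\zeta\sum_z\varepsilon_zg_z=1+\frac{\zeta\alpha}8\sum_c\theta_c\delta_c\,(g_{c,+}-g_{c,-}).\tag{A.4}$$
Now (i) follows from (A.1). For $L=2$ we use that the two functions $g_z$ are $1\pm\cos2\pi x$.

*Proof of (ii).* Fix $k\ge1$, and call a cluster *shared* if it contains both $0$ and $k$. The numbers $Y_z$ of shared clusters with label $z$ are independent Poisson variables. Their means $\mu_z\le\varepsilon_z$ satisfy
$$\mu_{c,+}+\mu_{c,-}=\sum_\ell(\ell-k)_+\,\pi_{c,\ell}^2\lambda_{c,\ell}\le\alpha w_{c,k}.\tag{A.5}$$
The shared clusters, those containing $0$ but not $k$, and those containing $k$ but not $0$ form three independent collections. In each of the last two, the label counts are independent Poisson variables with means $\varepsilon_z-\mu_z$. Given $Y=(Y_z)$, the variables $X_0$ and $X_k$ are therefore independent with the same density $U=U_Y$. Thus $F_k(x,y)=\operatorname{Cov}(U(x),U(y))$.

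Since $\sum_z\varepsilon_zg_z\le1$, the deterministic function $U_0$ corresponding to $Y=0$ is at most $h+1\le3$. For $Y\ne0$ we have $0\le U\le\sum_zY_zg_z+1$. With $e_z=g_z+3$ it follows that $|U-U_0|\le Z:=\sum_zY_ze_z$. Consequently
$$|F_k|\le\mathbb E(Z\otimes Z)+\mathbb EZ\otimes\mathbb EZ=\sum_z\mu_z\,e_z\otimes e_z+2\,\mathbb EZ\otimes\mathbb EZ.$$
We have $\int e_z=4$ and $\sum_ze_z=4L$, so that $\mathbb EZ\le4$. By (A.2), the two terms on the right have $L^v$ norms at most $16L^{2-2/v}|\mu|_v$ and $32L^{1-1/v}|\mu|_v$. Finally, $|\mu|_v\le2\alpha|w_k|_v$ by (A.5).

*Proof of (iii).* If $\lambda_{c,\ell}>0$, then $w_{c,\ell-1}>0$, and (C2) gives $Q_c^2=nW_c\ge n\ell w_{c,\ell-1}\ge\ell^2$. Thus $\pi_{c,\ell}=1$, and every cluster equals its window. The clusters that meet both $(-\infty,0]$ and $[k,\infty)$ are then exactly the shared ones.

Rebuild $(X_i)_{i\ge k}$ with the shared clusters replaced by an independent copy. The new sequence has the same law and is independent of $(X_i)_{i\le0}$. It agrees with the original sequence if both shared collections are empty. Hence $\beta_k\le2\sum_z\mu_z\le2\alpha|w_k|_1$.

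*Proof of (iv).* The sample is generated, by a mechanism free of $\theta$, from the Poisson counts whose windows meet $\{1,\dots,n\}$. For each $\ell$ there are at most $2n$ such windows. The Hellinger affinity of two Poisson laws with means $y$ and $y'$ is $\exp\{-(\sqrt y-\sqrt{y'})^2/2\}$. Moreover $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ for $0\le x\le1$. If $\theta$ and $\theta'$ differ only in coordinate $c$, the affinity of the two laws of the sample is therefore at least
$$\exp\Big\{-2n\sum_\ell\lambda_{c,\ell}\frac{s_{c,\ell}^2}{16Q_c^2}\Big\}=e^{-\alpha/8}.$$
By Le Cam's inequality, the two error probabilities of any test between them add up to at least $e^{-1/4}/2\ge1/3$. If $\theta$ is uniformly distributed, any estimator of $\theta_c$ thus errs with probability at least $1/6$.

Let $\hat\theta$ minimise $\|\tilde f-f_\theta\|$ over $\theta$, and set $\Delta=L\sum_c\delta_c^2\,\mathbb 1\{\hat\theta_c\ne\theta_c\}\le D$. By (A.1) and (A.4),
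$$\|\tilde f-f_\theta\|\ge\tfrac12\|f_{\hat\theta}-f_\theta\|\ge\frac{\zeta\alpha}8\sqrt\Delta\ge\frac{\zeta\alpha}8\frac\Delta{\sqrt D}.$$
The average of $\mathbb E_\theta\Delta$ over $\theta$ is at least $D/6$. Since $\zeta\ge3/4$, this proves (iv). ∎

## B Appendix: Proofs of Section 3

**Proof of Proposition 3.1.** We have $G_{2m}(x-y)-1=\sum_j\tau_j\phi_j(x)\phi_j(y)$ with $\tau_j=(1-\lceil j/2\rceil/(2m))_+$, and $\tau_j\ge1/2$ for $j\le m$. The left side of (3.1) is therefore at most
$$2\sum_j\tau_j\operatorname{Var}\Big(\sum_{i=1}^q\phi_j(X_i)\Big)\le2q\Big\{2m+2\sum_{k=1}^{q-1}\Big|\iint G_{2m}(x-y)F_k(x,y)\,dx\,dy\Big|\Big\}.$$
As $\|G_{2m}\|_1=1$ and $\|G_{2m}\|_\infty=2m$, Hölder's inequality bounds each integral by $\min\{4mb_k,\gamma(2m)^{1/u}\}$. This gives (3.1). The squared bias of $\hat f_m$ is at most $r^2a_{m+1}$, so the risk bound follows from (2.1). ∎

Both minimax lower bounds use the following choices. Given $m$, let $L=2M$ be the largest even integer with $2(L-1)\le\max(m,2)$, and let $\kappa=\gamma m^{1/u-1}$. Then $m/8\le M\le m$. By Proposition 2.1(i), $f_\theta-1\in\mathbb D_m$, and hence
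$$\alpha^2D\le r^2a_m\quad\Longrightarrow\quad f_\theta\in\mathcal F.\tag{B.1}$$

**Proof of Theorem 3.2.** Take $m=m_n$ and $\alpha=\min(1,r)/384$. Let $\omega_0=1$, $\omega_k=\min(b_k,\kappa)$ for $1\le k<n$, and $\omega_k=0$ for $k\ge n$. Then $\sum_k\omega_k=n\rho_n/m$.

We use the array $w_{c,k}=\omega_k/M$. It satisfies
$$w_{c,0}\le8/m,\qquad\delta_c^2=\rho_n/(mM)\le8/m^2,\qquad D=L\rho_n/m\in[\rho_n/4,\,2\rho_n].$$
Thus (C1) holds. Since $\rho_n\le a_m$, (B.1) gives $f_\theta\in\mathcal F$.

For $k\ge1$ we have $|w_k|_1\le b_k$ and $L^{2-2/u}|w_k|_u\le4M^{1-1/u}\kappa\le4\gamma$. Proposition 2.1(ii), with $v=1$ and $v=u$, shows that $P_\theta\in\mathcal P_{\rm pair}$. Part (iv) then gives $\mathcal R_1^*[\mathcal P_{\rm pair}]\ge(\alpha/128)^2\rho_n$. ∎

## C Appendix: Proofs of Section 4

### C.1 Proofs of Section 4.1

In the next three proofs, $m=m_N$, $\kappa=\gamma m^{1/u-1}$ and $y=N/n$. We first show that, under (A),
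$$y\le A\kappa,\qquad my^2\le A\rho_N,\qquad b_N\le2y\ \text{ if }N<n.\tag{C.1}$$
Since $b_k\ge y$ for $k<N$, we have $\rho_N\ge my\min(y,\kappa)$. Also $\rho_N\le a_m\le Am^{4/u-3}\le Am\kappa^2$, because $\gamma\ge1$. If $y>\kappa$, these two inequalities give $y\le A\kappa$; otherwise that bound is trivial. Hence $y\le A\min(y,\kappa)$, which gives the second claim. The third follows from $nb_N<N+1$.

**Proof of Proposition 4.1.** If $N=n$, apply Proposition 3.1. Otherwise cut $\{1,\dots,n\}$ into consecutive blocks of length $N$, the last possibly shorter. The coupling of Berbee (1979), in the form used by Viennet (1997), provides variables $X_i^*$ with three properties:

- each starred block has the law of the corresponding original block;
- it differs from that block with probability at most $\beta_N\le b_N$;
- the odd starred blocks are independent, and so are the even ones.

Let $\Phi=(\phi_1,\dots,\phi_m)$, so that $|\Phi|_2\le\sqrt{2m}$. Apply (3.1) to each block and use $V_q\le V_N$ for $q\le N$. The sum of $\Phi(X_i^*)-\mathbb E\Phi(X_0)$ over the odd blocks then has expected squared norm at most $16n^2\rho_N$, and so does the sum over the even blocks. Adding the coupling error and the bias gives
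$$\mathbb E\|\hat f_m-f\|\le8\sqrt{\rho_N}+2\sqrt{2m}\,b_N+r\sqrt{a_{m+1}}.$$
By (C.1) and (2.1), the right side is at most $(8+6\sqrt A+\sqrt2\,r)\sqrt{\rho_N}$. ∎

**Proof of Theorem 4.2.** Choose $L=2M$ as in Appendix B, and let $\alpha=\min(1,r)/(384A)$. Set $\omega_0=1$, $\omega_k=\min(b_k,A\kappa)$ for $1\le k<N$, and $\omega_k=0$ for $k\ge N$. By the definition of $\rho_N$ and by (C.1),
$$\Omega:=\sum_k\omega_k\in[n\rho_N/m,\ An\rho_N/m],\qquad n\omega_{N-1}\ge N.$$

Dividing $\omega$ equally among the rows may violate (C2). We therefore stack squares under the graph of $k\mapsto n\omega_k$, in the manner of the successive Durfee squares of a partition (Andrews, 1979). Starting from $S_0=0$, define for $c=1,\dots,M$
$$N_c=\max\{j\ge1:\ n\omega_{j-1}\ge S_{c-1}+j\},\qquad S_c=S_{c-1}+N_c,$$
with $\max\emptyset=0$. Then $N=N_1\ge\dots\ge N_M$. Consider the two families
$$w'_{c,k}=\frac{\omega_k}M\,\mathbb 1\{k<N_M\},\qquad w''_{c,k}=\frac{N_c}n\,\mathbb 1\{k<N_c\}.$$

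*Both satisfy (C2).* This is immediate for $w''$. For $w'$, note that $k<N_M$ implies $n\omega_k\ge S_M\ge MN_M\ge M(k+1)$.

*Both satisfy $|w_k|_1\le\omega_k$.* This is immediate for $w'$. For $w''$ and $k<N$, let $c$ be the last index with $N_c>k$. Then $n|w''_k|_1=S_c\le n\omega_{N_c-1}\le n\omega_k$. In particular $\sum_cW_c\le\Omega$ for both families.

*One of them has $\sum_cW_c\ge\Omega/3$.* If $N_{c+1}\le k<N_c$, the maximality of $N_{c+1}$ gives $n\omega_k<S_c+k+1\le2S_c$. Therefore
$$n\sum_{k\ge N_M}\omega_k\le2\sum_{c<M}(N_c-N_{c+1})S_c=2\sum_{c<M}N_c(N_c-N_M)\le2n\sum_cW''_c.$$
Since $\sum_{k<N_M}\omega_k=\sum_cW'_c$, we obtain $\Omega\le\sum_cW'_c+2\sum_cW''_c$. The family with the larger sum is thus an array with
$$\rho_N/12\le D\le2A\rho_N.$$

*Both satisfy, for all $c$ and all $k\ge1$,*
$$w_{c,0}+\delta_c\le11A/m,\qquad L^{2-2/u}|w_k|_u\le4A\gamma.\tag{C.2}$$
For $w'$ we have $w'_{c,0}\le8/m$ and $\delta_c^2\le\Omega/(nM)\le8A/m^2$. Moreover $L^{2-2/u}|w'_k|_u\le4M^{1-1/u}A\kappa\le4A\gamma$.

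For $w''$ we have $w''_{c,k}\le N_c/n=\delta_c$, and (A) gives
$$\sum_c\delta_c^2\le\Omega/n\le Aa_m/m\le A^2m^{4/u-4}.$$
Since $u\ge2$, it follows that $|w''_k|_u\le|\delta|_2\le Am^{2/u-2}\le A/m$. This proves (C.2), because $L\le2m$ and $\gamma\ge1$.

Now apply Proposition 2.1 to the selected array. Condition (C1) and the bound $\|F_k\|_u\le\gamma$ follow from (C.2). Part (iii) gives $\beta_k\le\omega_k\le b_k$, and (B.1) gives $f_\theta\in\mathcal F$. Hence $P_\theta\in\mathcal P_{\rm mix}$, and part (iv) yields $\mathcal R_1^*[\mathcal P_{\rm mix}]\ge(\alpha/64)^2\rho_N/12$. ∎

**Proof of Corollary 4.3.** In view of Proposition 3.1, Theorem 4.2 and $\rho_n\le\bar\rho$, it suffices to bound $\bar\rho$ by a multiple of $\rho_N$.

If $N=n$ or $b_N>1/2$, then $y\ge1/4$. By (C.1), $\rho_N\ge1/(16A)\ge\bar\rho/(16A)$.

Otherwise (B) and (C.1) give
$$V_\infty(m)\le\rho_N+Bmy\,b_N\le(1+2AB)\rho_N.$$
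Hence $\bar\rho\le\max\{a_{m+1},V_\infty(m+1)\}\le2(1+2AB)\rho_N$. ∎

**Proof of Corollary 4.4.** If $m\asymp n^{1/(2p+1)}$, then $\kappa=\gamma m^{1/u-1}\asymp n^{-d}$, where $d=(1-1/u)/(2p+1)\in(0,1/4]$.

Assume the condition on the envelope. The lags $k\le n^d$ contribute $O(1)$ to $\sum_{k<n}\min(b_k,\kappa)$. The remaining lags are covered by a bounded number of intervals $[K,K^2]$. Thus $V_n(m)=O(m/n)$, and (2.1) and Proposition 3.1 give the rate.

Conversely, assume the rate. Theorem 4.2 gives $\rho_N=O(n^{-2p/(2p+1)})$. Take $m=\lfloor\eta n^{1/(2p+1)}\rfloor$, with $\eta>0$ so small that $a_m>2\rho_N$ for large $n$. By (2.1), $V_N(m)\le2\rho_N$, so $\sum_{1\le k<N}\min(b_k,\kappa)=O(1)$. For $N\le k\le\sqrt n$ we have $b_k<(k+1)/n$. Therefore, for some constant $C$ and all large $n$,
$$\sum_{1\le k\le\sqrt n}\min(b_k,\kappa)\le C.$$
Since $n^{1/3}\kappa\to\infty$ and $b$ is non-increasing, this forces $b_k<\kappa$ for $k\ge n^{1/3}$ when $n$ is large. Hence $\sum_{n^{1/3}\le k\le n^{1/2}}b_k\le C$. The choices $n=K^3$ and $n=K^4$ together cover $[K,K^2]$. ∎

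### C.2 Proofs of Section 4.2

**Proof of Proposition 4.5.** Let $\Gamma_m=\|\hat f_m-1\|^2-\operatorname{pen}_m$. By Pythagoras, (4.1) equals $\max_{m\le k\le n}\Gamma_k-\Gamma_m$. Its smallest minimiser is the smallest maximiser of $\Gamma$, so the rule coincides with ordinary penalised model selection. In particular,
$$\|\hat f_{\tilde m}-1\|^2\ge\Gamma_{\tilde m}\ge\Gamma_m\quad\text{for every }m\le n.\tag{C.3}$$

Let $H=\lfloor\min\{T/(144K),\sqrt{n/2}\}\rfloor\ge2$, $L=H^2$ and $m=2(L-1)\le n$. For $j\le H$ and $t,i\in\mathbb Z$, take independent variables $E_{j,t}$, $Z_{j,t}$ and $I_i$, uniform on $[0,1]$, $\{1,\dots,L\}$ and $\{1,\dots,H\}$ respectively. Let $t_i$ maximise $E_{I_i,t}$ over $i-T<t\le i$. Given all these variables, draw the $X_i$ independently from $g_z$ with $z=Z_{I_i,t_i}$.

This process is stationary, has marginal density $1$ by (A.1), and has $\beta_k=0$ for $k\ge T$. The probability that $(I_0,t_0)=(I_k,t_k)$ is $\chi_k=(T-k)_+/\{H(T+k)\}$. Hence
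$$F_k=\chi_k\Big(L^{-1}\sum_zg_z\otimes g_z-1\Big).$$
Centring does not increase the $L^2$ norm, so (A.2) gives $\|F_k\|\le\chi_k\sqrt L\le1$. The process therefore lies in $\mathcal P_{\rm mix}$.

By (A.1) and $L\ge4$,
$$\sum_{j\le m}\operatorname{Cov}(\phi_j(X_0),\phi_j(X_k))=\chi_k(\|G_L\|^2-1)\ge\chi_kL/4.$$
There are at least $T/3$ lags with $1\le k\le T/2$. For each of them $\chi_k\ge1/(3H)$ and $1-k/n\ge1/2$. It follows that
$$\mathbb E\Gamma_m\ge\frac{TH}{36n}-\frac{2KH^2}n\ge\frac{TH}{72n}.$$
The assertion follows from (C.3). ∎

**Proof of Theorem 4.6.** Choose $j$ with $m_n\le2^j<2m_n$. Since $\hat f'_{2^j}-1$ lies in the range of $\Pi$, Pythagoras gives
$$\|\check f-f\|^2\le\|\hat f'_{2^j}-f\|^2+\|\Pi(\hat f''_{2n}-f)\|^2.$$
By (3.1), (2.1) and $n\le5n_1$, the first term has expectation at most $(160+2r^2)\rho_n$.

For the second term, let $\psi_1,\dots,\psi_d$ be an orthonormal basis of the range of $\Pi$, so that $d\le\log_2n+2$. Set $\Psi=\sum_l\psi_l\otimes\psi_l$. The range is contained in $\mathbb D_{2n}$, and $\sum_{l\le2n}\phi_l^2=2n$. Hence $\|\Psi\|=\sqrt d$, $\|\Psi\|_\infty\le2n$, and the second term is at most $8n$.

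The two subsamples are at distance at least $n/3$. Replacing their joint law by the product law therefore changes the expectation of the second term by at most $8ne^{1-n/(3T)}$. Under the product law, conditionally on the first subsample, that expectation equals
$$\sum_{l\le d}\operatorname{Var}\Big(\frac1{n_1}\sum_{i>n-n_1}\psi_l(X_i)\Big)\le\frac1{n_1}\Big\{d\|f\|_\infty+2\sum_{k\ge1}\min\big(\gamma\sqrt d,\ 4ne^{1-k/T}\big)\Big\}.$$
The series is at most $\gamma\sqrt d\,T\log(4en)+T$, and $\|f\|_\infty\le1+r(2\sum_la_l)^{1/2}$. This proves the risk bound.

In the particular cases, Illustration 1 gives $\bar\rho\gtrsim(T/n)^{4p/(4p+1)}\ge(T/n)\,n^{\eta/(4p+1)}$. Both remainder terms are therefore $O(\bar\rho)$, and Corollary 4.3 completes the proof. ∎
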